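# Potential Nearest Neighbors of Oblique Random Forests: The Exact Worth of a Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests predict by averaging over potential nearest neighbors, the sample points that can share a small leaf with the query. An axis-aligned forest on $n$ points in $\mathbb R^p$, with leaves of at most $k$ points, has on the order of $k\log^{p-1}(n/k)$ of them. Manifold Oblique Random Forests (Morf) split along a dictionary of $m$ directions, and have been analyzed as axis-aligned forests in $\mathbb R^m$. We ask how many neighbors the dictionary really adds. The power of the logarithm does not change. The count is multiplied asymptotically by $G$, the number of complete flags spanned by the dictionary divided by $p!$. A local version holds for data on a manifold. We then find the least variance that any forest can reach with a given dictionary, with its exact constant when $k\to\infty$. The dictionary divides this variance by the same number $G$, and the constant is new even for axis-aligned forests. For Morf's dictionary of all windows of a time series, $G=(p+1)!/2^p$.

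## 1 Introduction

A forest of deep trees can have small variance even though each leaf holds few points, because different trees pair a query with different neighbors. Lin and Jeon [3] showed that geometry limits this effect. The leaves of an axis-aligned tree are boxes, and only a few sample points fit in a nearly empty box with the query. Counting these *potential nearest neighbors* gives a lower bound on the variance of a forest. The same geometry underlies the asymptotic normality theory of Wager and Athey [5].

Oblique forests replace the coordinate axes by a larger dictionary of directions, called atoms. Sporf [2] uses sparse signed vectors. Morf, introduced by Li et al. [1], uses indicators of contiguous patches of an image or a time series. To prove consistency, Li et al. observe that a tree with $m$ atoms is an axis-aligned tree in $\mathbb R^m$, and they apply the axis-aligned theory with $m$ in place of $p$. Taken at face value, this would allow $(\log n)^{m-1}$ neighbors, where $m$ can be of order $p^2$. We ask how many neighbors a dictionary actually supplies, and how much variance they can remove.

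Both answers are governed by one combinatorial number $G$, which does not depend on the angles between the atoms. We compute the number of neighbors for every finite dictionary (Theorem 1) and for data on a manifold (Theorem 2). We show that the Lin–Jeon variance bound misses the optimum by an explicit factor when the leaves grow, and we construct a forest that attains the optimum (Theorem 3). We also supply a missing step in the lifting argument of [1] (Corollary 5).

## 2 Background and Related Work

We first fix notation and recall the axis-aligned theory. Throughout, $p\ge2$.

### 2.1 Random Forests

Let $(X_i,Y_i)$, $i\le n$, be independent observations. Let the query $X$ be an independent point with the same law $P$ as the $X_i$. A forest is a probability distribution over trees, which may depend on the sample but not on the query. Write $l(x)$ for the set of sample points in the leaf containing $x$. The forest predicts $\sum_iW_i(x)Y_i$, where

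$$W_i(x)=\mathbb E_{\rm tree}\frac{\mathbb I[X_i\in l(x)]}{|l(x)|}.$$

Its *variance* is

$$V=\mathbb E\sum_iW_i(X)^2 .$$

If the trees ignore the labels and the noise has variance $\sigma^2$, the mean squared error is $\sigma^2V$ plus a squared bias.

### 2.2 Potential Nearest Neighbors

A point $X_i$ is a *$k$-potential nearest neighbor* ($k$-PNN) of $x$ if the box with corners $x$ and $X_i$ contains fewer than $k$ other sample points. Let $N_k(x)$ be the number of such points. If leaves hold at most $k$ points, only $k$-PNNs receive weight. The Cauchy–Schwarz and Jensen inequalities then give the bound of Lin and Jeon [3],

$$V\ge 1/\mathbb EN_k(X). \tag{1}$$

They show that $\mathbb EN_k=O(k\log^{p-1}n)$. Biau and Devroye [4], building on the theory of Pareto maxima [6], obtain $\mathbb EN_1(x)\sim2^p(\log n)^{p-1}/(p-1)!$. For centered and median forests, the variance bounds in the main theorems of [7, 8] contain the logarithm to the power $(p-1)/2$.

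Wager and Athey [5] consider the weight $S_1$ that a symmetric $k$-PNN predictor, trained on $s$ points, gives to the first point. For a bounded density on $[0,1]^p$ and fixed $k$, they prove

$$s\operatorname{Var}\big(\mathbb E[S_1\mid X_1,Y_1]\big)\ge c/\log^ps. \tag{2}$$

### 2.3 Oblique Forests

Let $\mathcal A\subset\mathbb R^p$ be a dictionary of $m$ nonzero atoms. A *cell* is an intersection of $[0,1]^p$ with half-spaces whose normals are atoms. Every cell containing $x$ and $y$ contains their *hull*

$$H(x,y)=\{w:\ a\cdot w\text{ lies between }a\cdot x\text{ and }a\cdot y\text{ for all }a\in\mathcal A\}.$$

From now on $k$-PNNs and $N_k$ are defined with the hull in place of the box, so (1) still holds. This is the axis-aligned definition applied after the lift $x\mapsto(a\cdot x)_{a\in\mathcal A}$ of [1, Lemma 1].

When $m>p$ the lifted sample has no density, and the results of Section 2.2 can fail for such laws. For example, take the standard basis of $\mathbb R^2$, let $x=0$, and let $P$ be uniform on

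$$\{(u,-u):|u|<1\}\cup\{(u,1-u):0<u<1\}. \tag{3}$$

Every sample point on the second segment is a $1$-PNN, so $\mathbb EN_1(x)$ is of order $n$. A predictor that picks one of these points uniformly makes the left side of (2) $O(1/s)$. The use of (2) in [1] therefore needs a further argument.

Convergence rates are known for several oblique methods [9, 10], but we know of no count of their neighbors.

## 3 Methods

### 3.1 Flags of a Dictionary

A *flag* is a chain of subspaces $F_1\subset\dots\subset F_p=\mathbb R^p$, each spanned by atoms, with $\dim F_j=j$. Put $F_0=\{0\}$ and

$$G=G(\mathcal A)=\frac{\#\{\text{flags of }\mathcal A\}}{p!}.$$

The standard basis has $G=1$, and always $G\le m^{p-1}$. For each flag, fix multiples $b_j$ of atoms in $F_j\setminus F_{j-1}$ with $|\det(b_1,\dots,b_p)|=1$. We call $z_j=b_j\cdot z$ the *flag coordinates* of $z$.

Flags arise because most neighbors have hulls whose widths are of very different sizes. Such a hull is thinnest along the atoms of some $F_1$, next thinnest along those of $F_2\setminus F_1$, and so on. After rescaling, all atoms of $F_j\setminus F_{j-1}$ are nearly parallel, so the hull is nearly a box.

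The same mechanism makes flags of faces appear in the theorems of Schütt [11] on floating bodies and of Bárány and Buchta [12] on random polytopes. Indexing orders of magnitude by flags is also familiar from the Bergman fan of a matroid [13].

### 3.2 Flag Forests

Let $L=\log(n/k)$ be large. A tree of the *flag forest* is grown as follows.

1. Draw a flag uniformly. Draw $u$ uniformly from
$$R=\Big\{u\in\mathbb R^p:\ \sum_ju_j=L,\quad u_j\ge u_{j+1}+\sqrt L\ \ (j<p),\quad u_p\ge\sqrt L\Big\},$$
and put $s_j=e^{-u_j}$.
2. For $j=1,\dots,p-1$ in turn, take a uniformly shifted grid of mesh $s_j$ in the coordinate $z_j$. Go through its hyperplanes in increasing order. Each one splits every current node that has at least $k$ points on both sides of it.
3. In each resulting node, sort the points by $z_p$ and mark every $k$-th gap, with a uniform offset. Split at each marked gap that has at least $k$ of the node's points on both sides.
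4. Bisect any node with more than $k$ points at the median of $z_p$, until no such node is left.

Every leaf holds between $k/2$ and $k$ points, and no label is used. Random shifts produce triangular weights, as in averaged shifted histograms [14]. Step 1 spreads the trees evenly over the shapes that the dictionary allows.

## 4 Theoretical Results

All proofs are in Appendix A. Specification 1, which is also required in [1], is in force throughout.

**Specifications**

1. The dictionary is finite and contains the standard basis.
2. Trees split only along atoms, and each leaf holds between $1$ and $k$ of the $n$ sample points.

**Assumptions**

1. $P$ has a density $f$ on $[0,1]^p$ with $\varepsilon\le f\le1/\varepsilon$.
2. The density $f$ is continuous on $[0,1]^p$.

In asymptotic statements $\mathcal A$ and $P$ are fixed, and $k=k_n$ is any sequence with $n/k\to\infty$. Put

$$\bar N=\frac{2^p\,G}{(p-1)!}\;k\,L^{p-1}.$$

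### 4.1 Number of Neighbors

**Theorem 1.** *(a) Under Assumption 1, for all $x\in[0,1]^p$ and $1\le k<n$,*

$$\mathbb EN_k(x)\le C_{p,\varepsilon}\,Gk\log^{p-1}\Big(e+\frac n{Gk}\Big).$$

*(b) Under Assumptions 1–2, $\mathbb EN_k(x)\sim\bar N$ at every interior point $x$.*

The constant in (a) does not depend on the dictionary, so (a) also covers dictionaries that grow with $n$. By (1), a forest with bounded leaves and variance at most $n^{-\gamma}$ needs at least $c\,n^{\gamma/(p-1)}/\log n$ atoms.

Now let the data lie on an embedded $C^1$ submanifold $\mathcal M\subset\mathbb R^p$ of dimension $d\ge1$. Let $\mathcal A_x$ consist of the projections of the atoms onto the tangent space $T_x\mathcal M$. Let $G(\mathcal A_x)$ be its number of flags in that space, divided by $d!$. Call $x$ *regular* if, for each subset of $\mathcal A$, the rank of its projection onto $T_y\mathcal M$ is constant for $y$ near $x$. Rank is lower semicontinuous, so regular points form a dense open set.

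**Theorem 2.** *Let $P$ have a continuous positive density on $\mathcal M$, and let $x$ be regular. For every sufficiently small fixed $r>0$, the expected number of $k$-PNNs within distance $r$ of $x$ is asymptotic to*

$$\frac{2^d\,G(\mathcal A_x)}{(d-1)!}\;k\,L^{d-1}.$$

Example (3) shows that the restriction to nearby points is necessary. For an ordinary axis-aligned forest, suppose that any $d$ projected coordinate vectors are independent. The count is then $\frac{2^d}{d!}\binom p{d-1}kL^{d-1}$, so the ambient dimension enters only through the constant.

### 4.2 Least Variance

Let $V^*$ be the infimum of $V$ over all forests built to Specification 2. Let $U,U'$ be independent uniform points of $[0,1]^p$, and let $q$ be the density of $D=\prod_j|U_j-U'_j|$. Define

$$\kappa_p=\int_0^1q^2=\frac1{2\pi}\int_{\mathbb R}\Big(\frac{64}{(1+4\xi^2)(9+4\xi^2)}\Big)^pd\xi. \tag{4}$$

The second equality is Plancherel's identity for the Mellin transform $\mathbb ED^{\zeta-1}=(2/(\zeta(\zeta+1)))^p$ on the line $\zeta=\frac12+i\xi$. Thus $\kappa_2=152/27$, and $\kappa_p$ is of order $(64/9)^p/\sqrt p$.

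**Theorem 3.** *Under Assumptions 1–2, with an absolute constant $C_0$,*

$$1-o(1)\le\bar N\,V^*\le\big(1+C_0/\sqrt k\big)\,\kappa_p+o(1).$$

*The flag forest satisfies the upper bound. If moreover $k\to\infty$, then*

$$V^*\sim\frac{\kappa_p}{\bar N}=\frac{(p-1)!\,\kappa_p}{2^p\,G\,k\log^{p-1}(n/k)}.$$

So for growing leaves the dictionary divides the least variance by exactly $G$, and the bound (1) is too small by exactly $\kappa_p$.

The factor $\kappa_p$ has a simple source. Call the number of points in a neighbor's hull its *rank*. All ranks below $k$ are about equally common among the neighbors. Within a typical full leaf, however, the rank divided by $k$ is distributed approximately as $D$. A forest is therefore forced to favor low ranks.

**Corollary 4.** *Under Assumptions 1–2, let $\mathbb E[Y\mid X=x]$ be Lipschitz and $\operatorname{Var}(Y\mid X)=\sigma^2>0$. Let $k\to\infty$ with $\log k=o(\sqrt{\log n})$. Among forests built to Specification 2 without using the labels, the least mean squared error in estimating $\mathbb E[Y\mid X]$ is asymptotic to $\sigma^2\kappa_p/\bar N$.*

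### 4.3 The Lifting Argument

The next result establishes (2) for every dictionary, which is the step left unjustified in [1]. It also improves the order of (2) in the axis-aligned case.

**Corollary 5.** *Under Assumption 1, fix $k$, $\mathcal A$ and $x$. Let $S_1,\dots,S_s\ge0$ be possibly randomized weights that sum to one, treat the $s$ observations symmetrically, and vanish off the $k$-PNNs of $x$. Then for all large $s$,*

$$s\operatorname{Var}\big(\mathbb E[S_1\mid X_1,Y_1]\big)\ge\frac{c_{p,\varepsilon}}{G\,(\log s)^{p-1}\log\log s}.$$

## 5 Examples of Patch Dictionaries

We now evaluate $G$ for the two kinds of locality used by Morf.

**Proposition 6.** *(a) For the indicators of all intervals in a series of length $p$, $G=(p+1)!/2^p$.*

*(b) Consider a $p_1\times p_2$ image with $p=p_1p_2$ pixels, and let $h\le p_1$ and $w\le p_2$. For the indicators of all rectangles with at most $h$ rows and $w$ columns,*

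$$\frac{hw}{2e^2}\le G^{1/p}\le e\,hw.$$

In case (a), Theorem 1 gives $\mathbb EN_1(x)\sim p(p+1)(\log n)^{p-1}$, although the dictionary has $p(p+1)/2$ atoms. In case (b), patches multiply the number of neighbors by a factor of order $hw$ for each pixel.

## 6 Discussion

A fixed dictionary leaves the order of a forest's best possible variance unchanged. It improves the constant by a count of flags, and this improvement can be realized by drawing one flag and one cell shape per tree.

These results have three limits. For bounded $k$, Theorem 3 determines $V^*$ only up to a factor depending on $p$. The asymptotics keep $p$ fixed, and since $N_k\le n$ they can be accurate only when $n$ exceeds $\bar N$. Finally, Theorem 3 describes the best forest that a dictionary allows. We do not claim that Morf's greedy splitting rule attains it.

## Appendix A Proofs

Unless stated otherwise, the constants $c,C$ may depend on $\mathcal A$ and $P$. By Specification 1, $H(x,y)$ lies in the axis-aligned box with corners $x$ and $y$. Write

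$$\pi_x(y)=P(H(x,y)),\qquad \nu_x(t)=P\{y:\pi_x(y)\le t\}.$$

We use the elementary formula

$$\operatorname{vol}\Big\{z\in[0,1]^d:\prod_jz_j\le t\Big\}=t\sum_{j=0}^{d-1}\frac{\log^j(1/t)}{j!},\qquad 0<t\le1. \tag{5}$$

### A.1 Hull and Cell Geometry

The hyperplanes $a^\perp$, $a\in\mathcal A$, divide $\mathbb R^p$ into pointed cones, called chambers. In a maximal chain of faces, the linear spans of the faces are the orthogonal complements of the subspaces of a flag. Given the flag, each face extends into the next span in exactly two ways. Hence

$$\#\{\text{maximal chains of faces}\}=2^pp!\,G. \tag{6}$$

**Lemma 1.** *Let $\phi(u)=\log^{p-1}(e^p+u)$. Under Assumption 1, $\nu_x(t)\le C_{p,\varepsilon}\,Gt\,\phi(1/(Gt))$ for all $x\in[0,1]^p$ and $t>0$.*

*Proof.* In the relative interior of each nonzero face, choose a vector of unit $\ell_1$ norm. Each maximal chain of faces then spans a simplicial cone. These cones form the barycentric subdivision, so they tile $\mathbb R^p$.

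Consider one cone, with generators $v_1,\dots,v_p$ and $\Delta=|\det(v_1,\dots,v_p)|$. It lies in an orthant, so a point $z=\sum t_jv_j$ of the cone has $\|z\|_1=\sum t_j$. Comparing with the volume of the $\ell_1$ ball shows that the numbers $\Delta$ sum to $2^p$ over all cones.

No atom changes sign on the cone. So $H(0,z)$ contains $\{\sum t_j'v_j:0\le t_j'\le t_j\}$, which has volume $\Delta\prod t_j$. By (5), the points of the cone with $\|z\|_1\le p$ and $\operatorname{vol}H(0,z)\le\tau$ have volume at most $C_p\tau\phi(\Delta/\tau)$.

Since $\phi$ is concave, (6) and Jensen's inequality bound the sum over all cones by $C_pG\tau\phi(1/(G\tau))$. Take $\tau=t/\varepsilon$ and use $\varepsilon\le f\le1/\varepsilon$. ∎

**Lemma 2.** *In the setting of Theorem 2, as $t\to0$,*

$$P\{y:|y-x|<r,\ \pi_x(y)\le t\}\sim\frac{2^dG(\mathcal A_x)}{(d-1)!}\,t\log^{d-1}(1/t).$$

*Under Assumptions 1–2 this holds at every interior $x$ with $d=p$ and $r=\infty$.*

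*Proof.* **Coordinates.** Call a list of atoms $b_1,\dots,b_d$ a *basis* if their projections form a basis of $T_x\mathcal M$. A basis determines a flag of $\mathcal A_x$, and $z_j=b_j\cdot(y-x)$ defines a chart near $x$. Write $a\cdot(y-x)=g_a(z)$.

Say that $a$ has *level* $j$ if its projection lies in $F_j\setminus F_{j-1}$. By regularity, $\partial_ig_a=0$ near $0$ for all $i>j$. So $g_a$ depends only on the first $j$ coordinates, and

$$g_a(w)=\sum_{i\le j}\alpha_{ai}w_i+o\big(\max_{i\le j}|w_i|\big),\qquad\alpha_{aj}\ne0. \tag{7}$$

Atoms with zero projection have $g_a=0$ near $0$ and can be ignored. For small $r$, the set $H(x,y)\cap\mathcal M$ lies in the chart, inside the box with corners $0$ and $z$. In the flat case (7) has no remainder and the chart is global.

**Separated points.** Call $z$ *$M$-separated* if $M|z_j|\le|z_{j+1}|$ for $j<d$ and $M|z_d|\le1$. Consider the points with $|z_1|\le\dots\le|z_d|\le C$ and $\prod|z_j|\le t$. In the variables $-\log|z_j|$, each slice with a given sum is a simplex, and the points that are not separated lie in strips of bounded width. For fixed $M$, those points therefore have volume $o(t\log^{d-1}(1/t))$. By (5) and symmetry, the separated ones have volume

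$$(1+o(1))\,\frac{2^d}{d!\,(d-1)!}\,t\log^{d-1}(1/t). \tag{8}$$

**A lower bound for every hull.** Given $y$, choose a basis greedily: $b_j$ minimizes $|a\cdot(y-x)|$ among atoms whose projection is outside $F_{j-1}$. Then $|z_1|\le\dots\le|z_d|$, and $|g_a(z)|\ge|z_j|$ for every atom $a$ of level $j$.

Suppose $|w_i-z_i/2|\le c|z_i|$ for all $i$. For small $c$ and $r$, (7) gives

$$|g_a(w)-g_a(z)/2|\le|z_j|/2\le|g_a(z)|/2 .$$

So $w$ is in the hull, and $\pi_x(y)\ge c'\prod|z_j|$. In the flat case this holds for all $y$ in the cube. Hence, for any fixed $M'$, the points whose greedy coordinates are not $M'$-separated contribute $o(t\log^{d-1}(1/t))$.

**The main term.** Fix one basis for each flag $\mathcal F$. Let $S_{\mathcal F}$ be the set of points that are $M$-separated in that basis. If $z$ is $M$-separated in any basis and $w$ lies in the box with corners $0$ and $z$, then (7) gives

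$$g_a(w)=\alpha_{aj}w_j+o_M(1)|z_j|\quad\text{for }a\text{ of level }j, \tag{9}$$

where $o_M(1)\to0$ as $M\to\infty$.

With $w=z$, (9) says that $|g_a(z)|$ is comparable to $|z_j|$. For large $M$ this has two consequences. First, almost every point of $S_{\mathcal F}$ has greedy flag $\mathcal F$, so the sets $S_{\mathcal F}$ are essentially disjoint. Second, they cover all points whose greedy coordinates are $CM$-separated.

By (9), the hull of a point of $S_{\mathcal F}$ also contains its box shrunk about the center by a factor $1-o_M(1)$. Thus $\pi_x(y)=(1+o_M(1))f_{\mathcal F}\prod|z_j|$, where $f_{\mathcal F}$ is the density at $x$ in these coordinates. So the $P$-measure of $S_{\mathcal F}\cap\{\pi_x\le t\}$ is $1+o_M(1)$ times (8), because the factor $f_{\mathcal F}$ cancels. Sum over the $d!\,G(\mathcal A_x)$ flags and let $M\to\infty$. ∎

**Lemma 3.** *There are constants $c,C$ with the following property. For every cell $K$ with nonempty interior, there are a flag, powers of two $\sigma_1\le\dots\le\sigma_p\le C$, and a point $g$ with flag coordinates $g_j\in c\sigma_j\mathbb Z$, such that*

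$$g+cQ\subset K\subset g+CQ,\qquad Q=\{z:|z_j|\le\sigma_j\text{ for all }j\}.$$

*If $\sigma_{j+1}\ge M\sigma_j$ for all $j$, with $M$ large, then some box $B$ in flag coordinates has $\operatorname{vol}(K\triangle B)=O(\operatorname{vol}K/M)$.*

*Proof.* The width of $K$ along $a$ is the length of the range of $a\cdot z$ on $K$. Choose $a_j$ of least width among the atoms outside $F_{j-1}=\operatorname{span}(a_1,\dots,a_{j-1})$, and let $\sigma_j$ be that width. Let $g$ be the centroid of $K$.

Each $b_j$ is a bounded combination of $a_1,\dots,a_j$, which gives the outer inclusion. An atom $a\in F_j\setminus F_{j-1}$ has width at least $\sigma_j$, while $|a\cdot z|\le C\sigma_j$ on $Q$. By the Minkowski–Radon inequality, $a\cdot g$ is at least a fraction $1/(p+1)$ of the width away from both ends of the range. This gives the inner inclusion. Rounding $\sigma_j$ and $g$ changes only the constants.

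For the last claim, use the coordinates $y_j=(z_j-g_j)/\sigma_j$. Each inequality defining $K$ has the form $\pm y_j+e(y)\le\tau$, where $\tau\ge c$ and $e$ is linear with $|e(y)|\le C\|y\|_\infty/M$. Deleting the terms $e$ changes the gauge function of $K$ by $O(\|y\|_\infty/M)$. That gauge is at least $\|y\|_\infty/C$. So the new inequalities define a box that lies between the dilates of $K$ by $1\pm O(1/M)$. ∎

### A.2 Counting Results

**Proof of Theorems 1 and 2: The number of neighbors.** Let $\beta$ be the $k$-th smallest of $n-1$ independent uniform variables, so that $\mathbb E\beta=k/n$. Given $X_1=y$, the number of other points in the hull is binomial with parameters $n-1$ and $\pi_x(y)$. It is less than $k$ with probability $\mathbb P(\beta\ge\pi_x(y))$. Therefore

$$\mathbb EN_k(x)=n\,\mathbb E\,\nu_x(\beta).$$

The function $t\mapsto t\phi(1/(Gt))$ is concave because $\phi$ is. Lemma 1 and Jensen's inequality now give Theorem 1(a).

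For the asymptotics, restrict $\nu_x$ to $|y-x|<r$, and let $\gamma$ be the constant in Lemma 2. The variable $\xi=n\beta/k$ has mean $1$ and second moment at most $2$. By Lemma 2,

$$\frac{n\,\nu_x(k\xi/n)}{kL^{d-1}}-\gamma\xi\to0$$

uniformly for $\xi$ in compact subsets of $(0,\infty)$. This difference is always at most $C\xi(1+\log_+(1/\xi))^{d-1}$ in absolute value. The bound vanishes as $\xi\to0$ and is uniformly integrable. Taking expectations proves Theorem 1(b) and Theorem 2. ∎

**Proof of Corollary 5: The projection bound.** Let $g(y)=\mathbb E[S_1\mid X_1=y]$, and define $\beta$ as above with $n=s$. By symmetry $s\,\mathbb Eg(X_1)=1$. Also $g(y)\le\mathbb P(\beta\ge\pi_x(y))$.

Put $\tau=p(\log\log s)/s$. The binomial formula gives $\mathbb P(s\beta>u)\le C_ku^{k-1}e^{-u(1-k/s)}$ for $u\ge1$. By Lemma 1,

$$s\,\mathbb E[g(X_1);\,\pi_x(X_1)>\tau]\le s\,\mathbb E[\nu_x(\beta);\,\beta>\tau]\le C(\log s)^{p-1}\,\mathbb E[s\beta;\,\beta>\tau]\le(\log s)^{-1+o(1)}.$$

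Cauchy–Schwarz on the complementary event gives $s\,\mathbb Eg(X_1)^2\ge(1-o(1))/(s\nu_x(\tau))$. By Lemma 1, $s\nu_x(\tau)\le C_{p,\varepsilon}G(\log s)^{p-1}\log\log s$. Finally, $s(\mathbb Eg(X_1))^2=1/s$ is negligible, and conditioning also on $Y_1$ can only increase the variance of the conditional expectation. ∎

**Proof of Proposition 6: Patch dictionaries.** (a) An interval sum is a difference of two of the $p+1$ partial sums. The subspaces spanned by atoms therefore correspond to the partitions of a set of size $p+1$. A flag merges two blocks at each step, so there are $\prod_{j=2}^{p+1}\binom j2=(p+1)!\,p!/2^p$ flags.

(b) There are at most $phw$ atoms, so $G\le(phw)^p/p!\le(ehw)^p$.

A pointed cone of dimension $j$ has at least $j$ facets, so each chamber has at least $p!$ maximal chains of faces. By (6), $2^pG$ is at least the number of chambers.

Now introduce the pixels in raster order. Pixel $(i,j)$ is the last pixel of $m_{ij}=\min(i,h)\min(j,w)$ patches. Over a generic point of any chamber in the earlier coordinates, these patches cut the new coordinate line into $m_{ij}+1$ pieces. So the number of chambers is at least

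$$\prod_{i,j}m_{ij}=(h!\,h^{p_1-h})^{p_2}(w!\,w^{p_2-w})^{p_1}\ge(hw/e^2)^p. \qquad ∎$$

### A.3 Variance Results

**Proof of Theorem 3: The lower bounds.** Theorem 1 and dominated convergence give $\mathbb EN_k(X)\sim\bar N$. With (1), this proves $\bar NV^*\ge1-o(1)$.

Now let $k\to\infty$. We apply Cauchy–Schwarz with a better test function than the indicator of the $k$-PNNs.

Write $D'$ for the product of $p-1$ of the factors of $D$. Then $q(t)=\mathbb E[2(1-t/D')_+/D']$. So $q$ is continuous and nonincreasing on $(0,\infty)$, vanishes on $[1,\infty)$, and tends to infinity at $0$. Fix $T>0$ and put $q_T=\min(q,T)$. Choose $\theta>0$ such that $q_T=T$ on $[0,\theta/\varepsilon]$. The constants below may depend on $T$.

*Exceptional frames.* A *frame* is a triple (flag, $\sigma$, $g$) as in Lemma 3 whose inner box $g+cQ$ lies in the cube. Its outer box is $g+CQ$, its *shape* is (flag, $\sigma$), and its *size* is $v=\prod\sigma_j$. Each shape has $O(1/v)$ frames.

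A cell with $n\operatorname{vol}K>\theta k$ has a frame with $nv\ge c_1k$, and we consider only such frames. Each size then has $O(L^{p-1})$ shapes. Choose $C_1$ so that $nv>C_1k$ forces the inner box to have expected count at least $2k$. Call a frame *exceptional* in any of the following cases.

* (i) $nv>C_1k$, and the inner box contains at most $k$ points.
* (ii) $nv\le C_1k$, and either $\sigma_p>1/L$ or $\sigma_{j+1}<L\sigma_j$ for some $j$.
* (iii) $nv\le C_1k$, and some cell $K'$ inside the outer box has a count differing from $nP(K')$ by more than $k^{3/4}$.

Case (i) has probability at most $e^{-cnv}$, by Chernoff's bound. Cases (ii) and (iii) involve boundedly many sizes. Case (ii) involves $O(L^{p-2}\log L)$ shapes.

For (iii), note that cells form a class of finite VC dimension. On $J$ independent points, the expected largest deviation of the counts over such a class is $O(\sqrt J)$ [15]. Apply this conditionally on the number of points in the outer box, which has mean and variance $O(k)$. Markov's inequality then shows that (iii) has probability $O(k^{-1/4})$.

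Let $E_i$ be the event that $X$ and $X_i$ both lie in the outer box of one exceptional frame. An outer box contains $X$ with probability $O(v)$, and its count has second moment $O((nv)^2)$. By Cauchy–Schwarz, a shape whose frames are each exceptional with probability at most $\alpha$ contributes $O(nv\sqrt\alpha)$ to $\sum_i\mathbb P(E_i)$. Summing over shapes and dyadic sizes gives

$$\sum_i\mathbb P(E_i)=O\big(L^{p-1}+kL^{p-2}\log L+k^{7/8}L^{p-1}\big)=o(\bar N).$$

*The test function.* Put

$$h_i=q_T\big(n\pi_X(X_i)/k\big)+T\,\mathbb I[E_i].$$

This does not depend on the tree. By Lemma 2, $n\nu_x(ku/n)/\bar N\to u$ for each interior $x$ and $u>0$. By Lemma 1, this ratio is uniformly bounded for $u\le1$. Integrating against the finite measure $-d(q_T^2)$ and using the bound on $\sum_i\mathbb P(E_i)$ gives

$$\mathbb E\sum_ih_i^2\le(1+o(1))\,\bar N\int q_T^2. \tag{10}$$

Fix the sample and a leaf $K$ of positive volume. Draw $X$ from $P(\cdot\mid K)$, and independently draw $X_i$ uniformly from the sample points in $K$. We claim that the mean of $h_i$ is at least $\int q_Tq-o(1)$, uniformly over samples and leaves.

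Note that $\int q_Tq\le T$. If $n\operatorname{vol}K\le\theta k$, then $h_i\ge T$, because the hull lies in $K$. If the frame of $K$ is exceptional, then again $h_i\ge T$.

Otherwise, since $K$ holds at most $k$ points and (i) fails, we have $nv\le C_1k$. Since (ii) fails, $K$ has diameter $O(1/L)$, so $f$ is constant on $K$ up to a factor $1+o(1)$. By Lemma 3, $K$ agrees with a box $B$ up to a vanishing fraction of its volume.

Since (iii) fails, $nP(K)\le k+k^{3/4}$. For the same reason, the count of the intersection of $K$ with any orthant in flag coordinates is within $k^{3/4}$ of its nominal value, while $nP(K)\ge\varepsilon\theta k$. After $B$ is rescaled to the unit cube, the distribution functions of $X$ and $X_i$ therefore both tend uniformly to the uniform one.

With $z=X_i-X$, it follows that $\prod|z_j|/\operatorname{vol}B$ tends in law to $D$. The hull has volume at most $\prod|z_j|$, so

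$$n\pi_X(X_i)/k\le(1+o(1))\prod_j|z_j|\big/\operatorname{vol}B.$$

As $q_T$ is bounded, continuous and nonincreasing, the claim follows.

Averaging over leaves, trees and samples gives

$$\mathbb E\sum_iW_i(X)h_i\ge\int q_Tq-o(1)\ge\int q_T^2-o(1).$$

By Cauchy–Schwarz and (10), $\bar NV\ge\int q_T^2-o(1)$, uniformly over forests. Letting $T\to\infty$ gives $\liminf\bar NV^*\ge\kappa_p$.

**Proof of Theorem 3: The upper bound.** Consider the flag forest, and put $v=k/n=\prod s_j$. Measure $R$ by $du_1\cdots du_{p-1}$, and let $\Lambda$ be its measure times the number of flags. Since $|R|\sim L^{p-1}/(p!\,(p-1)!)$, we have $2^pk\Lambda\sim\bar N$.

*A kernel estimate.* For $\tau\ge\varepsilon$, define

$$\Phi_\tau(z)=\mathbb E_{\text{flag},u}\Big[\Big(1-\frac{|z_p|}{\tau s_p}\Big)_+\prod_{j<p}\Big(1-\frac{|z_j|}{s_j}\Big)_+\Big].$$

We show that, uniformly in $\tau$,

$$\int\Phi_\tau^2\le(1+o(1))\,\tau v\,k\kappa_p/\bar N. \tag{11}$$

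Expand the square using two independent draws. In one dimension,

$$\int\Big(1-\frac{|z|}s\Big)_+\Big(1-\frac{|z|}{s'}\Big)_+dz=\sqrt{ss'}\,\rho\Big(\log\frac s{s'}\Big),\qquad\rho(u)=e^{-|u|/2}-\tfrac13e^{-3|u|/2}.$$

Pairs of draws with the same flag therefore contribute at most $\tau v\,\rho^{*p}(0)/\Lambda$, where $\rho^{*p}$ is the $p$-fold convolution. The Fourier transform of $\rho$ is $32/((1+4\xi^2)(9+4\xi^2))$. So $\rho^{*p}(0)=2^{-p}\kappa_p$ by (4), which gives the main term of (11).

For two different flags, choose $j$ with $F_j\ne F_j'$, and assume by symmetry that $s_j\le s_j'$. Some atom $a\in F_j$ lies in $F'_i\setminus F'_{i-1}$ with $i>j$. On the support of the first kernel, $|a\cdot z|\le Cs_j$. Integrating along the $i$-th primed coordinate shows that this slab covers a fraction $O(e^{-\sqrt L})$ of the support of the second kernel. These pairs contribute $O(\tau ve^{-\sqrt L})$, which proves (11).

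*Typical trees.* A *column* is a cell of the grid in the coordinates $z_1,\dots,z_{p-1}$. Put $\delta=e^{-\sqrt L/2}$, and let $C_2$ be a large constant. Call a tree *good* for $X$ if both of the following hold.

* The point $X$ is at distance at least $C_2\delta$ from the boundary of the cube.
* The column of $X$ and each adjacent column have at least $2k$ points whose coordinate $z_p$ is less than $\delta$ above that of $X$. They also have at least $2k$ such points below it.

Given the first condition, each of these counts has mean at least $\varepsilon k\delta/s_p\ge\varepsilon k/\delta$. So the tree fails to be good with probability $O(\delta)$.

Write $W=W^{\rm good}+W^{\rm bad}$ accordingly. Every leaf has at least $k/2$ points, so Jensen's inequality gives

$$\mathbb E\sum_i(W_i^{\rm bad})^2=O(\delta/k)=o(1/\bar N).$$

In a good tree, Step 2 makes all the cuts bounding the column of $X$. Indeed, when such a hyperplane is reached, the current node contains a column with at least $k$ points on each side of it. Step 3 then places $X$ in a leaf of exactly $k$ points, since the two end pieces of the column hold fewer than $2k$ points each.

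Let $z=X_i-X$. If $X_i$ is in the column of $X$, let $J$ be the number of column points strictly between $X$ and $X_i$ in the order of the last coordinate. The two points share a leaf only if $|z_p|<\delta$ and none of $J$ consecutive gaps is marked. The second event has probability $(1-J/k)_+$ over the offset.

*Averaging over the other points.* Given $X=x$, $X_i$ and the grid, $J$ is binomial. Write its mean as $k\mu$. For $x$ away from the boundary and $|z_p|<\delta$, uniform continuity of $f$ gives $\mu\ge\lambda|z_p|/s_p$, where $\lambda=(1-o(1))f(x)$.

The $L^2$ norm of $(1-J/k)_+$ is at most $(1-\mu)_++\sqrt{\mu/k}$. For $\mu\ge2$ it is also at most $e^{-k\mu/16}$, by Chernoff's bound. So, with an absolute constant $C$, it is at most

$$(1-\mu)_++\frac C{\sqrt k}\sum_{t\ge1}e^{-t/32}\Big(1-\frac\mu{2t}\Big)_+ .$$

Over the grid shifts, the two points share a column with probability $\prod_{j<p}(1-|z_j|/s_j)_+$. By Minkowski's inequality, the conditional $L^2$ norm of $W_i^{\rm good}$ given $X=x$ and $X_i=x+z$ is at most

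$$\frac1k\Big(\Phi_{1/\lambda}(z)+\frac C{\sqrt k}\sum_{t\ge1}e^{-t/32}\,\Phi_{2t/\lambda}(z)\Big).$$

This weight vanishes unless $|z|=O(\delta)$, and there the density of $X_i$ is $(1+o(1))f(x)$. By (11) and Minkowski's inequality again,

$$\mathbb E\Big[\sum_i(W_i^{\rm good})^2\,\Big|\,X=x\Big]\le(1+o(1))\,\frac{nf(x)}{k^2}\cdot\frac{vk\kappa_p}{\lambda\bar N}\Big(1+\frac{C'}{\sqrt k}\Big)^2,$$

uniformly in $x$, with $C'$ absolute. Since $nv=k$, the right side is at most $(1+o(1))(1+C_0/\sqrt k)\kappa_p/\bar N$. Adding $W^{\rm bad}$ by the triangle inequality completes the proof. ∎

**Proof of Corollary 4: The least risk.** The mean squared error is at least $\sigma^2V$, so the lower bound follows from Theorem 3. In a good tree of the flag forest, every sample point in the leaf of $X$ is within $O(\delta)$ of $X$. By Jensen's inequality, the squared bias is therefore $O(\delta^2+\delta)=O(e^{-\sqrt L/2})$. This is $o(1/\bar N)$ when $\log k=o(\sqrt{\log n})$. ∎
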